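# Decentralized Splitting Methods That Follow the Centralized Trajectory in Multi-Agent Sharing Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a sharing problem, agents with private convex costs are coupled through a convex function of a sum of their variables. Decentralized methods are known to converge linearly under some of the conditions that suffice for centralized methods. We prove a comparison that needs no such condition. In ADMM, the Condat–Vũ method, and PD3O, the fusion center can be replaced by a fixed number of gossip rounds per iteration, with unchanged step-sizes, so that the decentralized iterates stay close to the centralized iterates for all time. For ADMM started at zero, they never differ by more than $\varepsilon$ times the length of the first step. This takes $O(\chi\log(2/\varepsilon))$ rounds per iteration on a time-varying network with spectral gap $1/\chi$, whatever the costs. Consequently, every instance on which the centralized method converges linearly is solved linearly, and the relative loss in the rate vanishes as the instance becomes ill-conditioned. Polynomial rates are inherited with the same exponent and leading constant.**

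***Index Terms*—Multi-agent optimization, sharing problem, operator splitting, time-varying networks, linear convergence.**

## I. Introduction

Suppose that $K$ agents cooperate to solve

$$\min_{w_1,\ldots,w_K}\ \sum_{k=1}^K\big(J_k(w_k)+R_k(w_k)\big)+h\Big(\sum_{k=1}^K B_kw_k\Big). \tag{1}$$

All functions are convex, and only the $J_k$ need be smooth. Agent $k$ holds $J_k$, $R_k$, and $B_k\in\mathbb R^{E\times Q_k}$, and $h$ is public. Standard splitting methods [2]–[7] solve (1) with the help of a fusion center that computes averages over the network.

Alghunaim, Lyu, Yan, and Sayed [1] asked whether linear convergence can be retained, under the same conditions, when the center is removed. They proved that it can for strongly convex $J_k$ in two cases: $h$ is smooth, or every $R_k$ is zero and $[B_1\cdots B_K]$ has full row rank. Their network is static, and their step-sizes and rates differ from the centralized ones.

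Centralized methods converge linearly in many other cases, often much faster than worst-case bounds predict. A list of sufficient conditions therefore cannot settle whether decentralization loses anything. We instead compare the two trajectories directly, on an arbitrary convex instance.

### A. Related Works

For smooth strongly convex costs with affine coupling, optimal worst-case complexity is obtained in [8]. The work [9] accelerates the results of [1] for general $h$. Tracking-ADMM [10] converges without strong convexity, and [11] proves a linear rate for a related method under strong convexity and calmness. These works use static graphs. The method of [12] allows time-varying graphs, with a number of gossip rounds that grows with the iteration counter.

The closest works convert a centralized method into a decentralized one. Han [13] replaces averaging by consensus tracking, which preserves the steady states. Carnevale, Mimmo, and Notarstefano [14] show that convergence and exponential stability survive if the centralized update is damped by a sufficiently small factor. Their framework also covers nonconvex problems, but damping changes the trajectory and the rate.

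For smooth consensus problems with contractive local gradient steps, Van Scoy and Lessard [15] recover the worst-case rate of gradient descent with finitely many rounds per iteration. The method of [16] recovers the accelerated rate, with a number of rounds per iteration that grows with the condition number. We know of no earlier result that follows a nonsmooth, noncontractive splitting iteration over an infinite horizon with a fixed gossip budget.

**TABLE I. Relation of decentralized guarantees to centralized ones**

| Reference | Requirement | What is recovered |
|---|---|---|
| [1] | strong convexity, and smooth $h$ or a rank condition | linear convergence |
| [14] | Lyapunov conditions, small damping factor | convergence, exponential stability |
| [15] | smooth consensus problem, contractive steps | worst-case contraction factor |
| This work | convexity | trajectory, and rates on each instance |

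### B. Contribution

We give one linear recursion that replaces the fusion center in a class of splitting methods, and we prove the following.

- The decentralized run stays uniformly close to the centralized run for all time (Theorem 1). This holds even if (1) has no solution.
- If the centralized method converges linearly on an instance, so does the decentralized one. A contraction factor $q$ near one becomes at most $q+18\varepsilon(1-q)^{3/2}$ (Theorem 2).
- A centralized rate $Ci^{-\alpha}$ becomes $(C+o(1))i^{-\alpha}$ (Theorem 3).

The gossip budget does not depend on $q$, $C$, $\alpha$, or the number of iterations.

Several ingredients are borrowed. Higher-order dynamic consensus is due to [19]. Making errors telescope is the principle of sigma-delta modulation [20] and error feedback [21]. Small-gain arguments for tracking appear in [22], and comparing a run with its own delay is a standard way to bound residuals [23]. As in [1], consensus acts on the argument of the proximal map of $h^*$. The new point is that, combined, these devices control the accumulated error without any contraction.

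*Notation:* Network vectors $x=\mathrm{col}\{x_k\}\in\mathbb R^{EK}$ carry the inner product $\langle x,x'\rangle=\frac1K\sum_kx_k^{\mathsf T}x_k'$. We write $\bar x=\frac1K\sum_kx_k$, $Px=\mathbb 1\otimes\bar x$, and $\Pi=I-P$. On tuples of network vectors, $P$ and $\Pi$ act componentwise and squared norms add. Primal vectors carry the usual inner product. For a sequence,

$$\Delta x_i=x_i-x_{i-1},\qquad |x|_j^n=\Big(\sum_{i=j}^n\|x_i\|^2\Big)^{1/2}.$$

## II. Centralized Splitting Methods

### A. Saddle-Point Formulation

Let $w=\mathrm{col}\{w_k\}$, $\mathcal J(w)=\sum_kJ_k(w_k)$, $\mathcal R(w)=\sum_kR_k(w_k)$, and $B=[B_1\cdots B_K]$.

**Assumption 1 (Costs):** Each $J_k$ is convex with a $\delta$-Lipschitz gradient, $\delta>0$. The functions $R_k$ and $h$ are proper, lower semicontinuous, and convex.

The saddle points of (1) are the zeros of

$$\mathcal K(w,y)=\big(\nabla\mathcal J(w)+\partial\mathcal R(w)+B^{\mathsf T}y,\ \ \partial h^*(y)-Bw\big). \tag{2}$$

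### B. Methods Built From Averages

A *local program* updates the agents' states $z=\mathrm{col}\{z_k\}$ using $r$ successive calls to an averaging routine. In call $\ell$, agent $k$ submits $s_k^{(\ell)}\in\mathbb R^E$, computed from its state and earlier replies. It receives a reply $\hat s_k^{(\ell)}$. After the last call it computes its new state $z_k^+$.

We collect the messages and replies into tuples $s$ and $\hat s$, and call $e=\hat s-Ps$ the reply error. An execution is *balanced* if $Pe=0$. The *centralized method* is the map $z^+=Tz$ obtained when $e=0$. The following three methods have $r=2$.

*1) ADMM:* The sharing ADMM [2, Sec. 7.3], with penalty $\mu K$ and in Douglas–Rachford form, has state $t_k\in\mathbb R^E$:

$$\begin{aligned}
&s_k^{(1)}=t_k,\qquad s_k^{(2)}=y_k=\mathrm{prox}_{\mu h^*}(\hat s_k^{(1)}),\\
&w_k\in\arg\min_u\ J_k(u)+R_k(u)+\tfrac1{2\mu K}\|\mu KB_ku-t_k+2\hat s_k^{(2)}\|^2,\\
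&t_k^+=\hat s_k^{(2)}+\mu KB_kw_k.
\end{aligned}\tag{3}$$

As usual, the local minima are assumed to be attained. The vector $B_kw_k$ is then unique.

*2) Condat–Vũ [4], [5]:* The state is $(p_k,y_k)$, the first message is $s_k^{(1)}=y_k$, and

$$p_k^+=w_k=\mathrm{prox}_{\mu_wR_k}\big(p_k-\mu_w\nabla J_k(p_k)-\mu_wB_k^{\mathsf T}\hat s_k^{(1)}\big). \tag{4}$$

*3) PD3O [6]:* The state and first message are the same, and

$$w_k=\mathrm{prox}_{\mu_wR_k}\big(p_k-\mu_wB_k^{\mathsf T}\hat s_k^{(1)}\big),\qquad p_k^+=w_k-\mu_w\nabla J_k(w_k). \tag{5}$$

Both (4) and (5) are followed by

$$s_k^{(2)}=y_k+\mu_yKB_k(w_k+p_k^+-p_k),\qquad y_k^+=\mathrm{prox}_{\mu_yh^*}(\hat s_k^{(2)}). \tag{6}$$

They include the Chambolle–Pock method [3] when $\mathcal J=0$, and PD3O includes the method of [7] when $\mathcal R=0$. For all three methods, $T$ has a fixed point exactly when $\mathcal K$ has a zero, and the pair $(w,\bar y)$ computed at a fixed point is such a zero.

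We use only the following property of a local program.

**Assumption 2 (Method):** There exist an inner product on the finite-dimensional state space, a number $\Lambda\ge1$, and linear maps $U,V$ of norm at most $\Lambda$ such that the following holds. The differences between any two balanced executions, marked by tildes, satisfy

$$\|\tilde z^+\|^2+\Lambda^{-2}\big(\|\tilde z^+-\tilde z\|^2+\|\Pi\tilde s-U\tilde z\|^2\big)\le\|\tilde z\|^2+2\langle\tilde z^+,V\tilde e\rangle+\Lambda^2\|\tilde e\|^2. \tag{7}$$

With exact replies, (7) implies that $T$ is an averaged operator. It does not imply that $T$ is a contraction.

**Lemma 1 (Standard Methods):** Let Assumption 1 hold.

(a) ADMM satisfies Assumption 2 with $\Lambda=2$ and the network norm, for every $\mu>0$.

(b) Put $b^2=\mu_w\mu_y\|B\|^2$. Let $\theta=1-b^2-\mu_w\delta/2$ for Condat–Vũ, and $\theta=\min\{1-b^2,1-\mu_w\delta/2\}$ for PD3O. If $\theta>0$, Assumption 2 holds with

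$$\|(p,y)\|^2=\tfrac{\mu_y}{\mu_w}\|p\|^2-2\mu_y\bar y^{\mathsf T}Bp+\|y\|^2, \tag{8}$$

$$\Lambda=5\beta/\theta,\qquad \beta=\max\big\{1,\sqrt{\mu_w\mu_yK}\max_k\|B_k\|\big\}\le\sqrt K. \tag{9}$$

*Proof:* See Appendix A. ∎

The condition $\theta>0$ is the usual centralized step-size condition. It does not involve the network.

## III. Proposed Decentralized Solution

### A. Network Combination Matrices

**Assumption 3 (Mixing):** In call $\ell$ of iteration $i$, the agents can apply a $K\times K$ matrix $A=A_i^{(\ell)}$ such that

$$A\mathbb 1=\mathbb 1,\qquad \mathbb 1^{\mathsf T}A=\mathbb 1^{\mathsf T},\qquad \|A-\tfrac1K\mathbb 1\mathbb 1^{\mathsf T}\|\le\lambda. \tag{10}$$

Suppose that each communication round applies a doubly stochastic matrix satisfying (10) with $1-1/\chi$ in place of $\lambda$. Then $\lceil\chi\ln(1/\lambda)\rceil$ rounds give Assumption 3. These matrices may be nonsymmetric and may change arbitrarily between rounds. For a fixed symmetric matrix, Chebyshev acceleration [24] needs only $O(\sqrt\chi\log(2/\lambda))$ rounds.

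We write $\mathcal A_i$ for the map that applies $A_i^{(\ell)}\otimes I_E$ to component $\ell$ of a tuple.

### B. Running-Sum Tracking

---

**Algorithm 1: Running-Sum Tracking (RST)**

**Setting:** Choose a local program and any initial state $z_0$. Set $a_i=s_i=0$ for $i\le0$.

**For $i\ge1$:** Execute the program from $z_{i-1}$ to obtain $z_i$. Answer its calls, in order, by the corresponding components of

$$a_i=\mathcal A_i\big(3a_{i-1}-3a_{i-2}+a_{i-3}+s_i-2s_{i-1}+s_{i-2}\big), \tag{11a}$$

$$\hat s_i=a_i-a_{i-1}. \tag{11b}$$

---

Each agent transmits one vector in $\mathbb R^E$ per round. The numbers of gradient, proximal, and matrix evaluations per iteration are those of the centralized method.

**Remark 1 (Intuition):** Perturbation bounds for averaged operators normally require summable errors [18]. Ordinary tracking makes errors proportional to the step lengths, and averagedness controls only the sum of their squares.

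In (11), $a_i$ estimates the *running sum* of the averages. The reply errors therefore telescope, and square summability turns out to suffice. The extrapolation in (11a) ensures that the errors are driven by second differences of the trajectory. For an averaged iteration, the sum of their squares is controlled by the first step alone.

The variables $a_i$ may grow linearly. If $\mathcal A_i=\mathcal A$ is constant, they can be eliminated, giving $\hat s_i=\mathcal A(3\hat s_{i-1}-3\hat s_{i-2}+\hat s_{i-3}+\Delta^3s_i)$.

## IV. Trajectory and Rate Results

Assumptions 2 and 3 are in force throughout this section.

### A. Auxiliary Results

**Lemma 2 (Tracking Error):** Let $f_i=\Pi a_i$. Every execution in RST is balanced, $e_i=f_i-f_{i-1}$, and

$$\|f_i\|\le\lambda\big(3\|f_{i-1}\|+3\|f_{i-2}\|+\|f_{i-3}\|+\|\Pi\Delta^2s_i\|\big). \tag{12}$$

**Lemma 3 (Comparison of Runs):** Consider two runs of balanced executions over iterations $j+1,\ldots,n$. Suppose that their reply errors differ by $\tilde e_i=F_i-F_{i-1}$ for some $F_j,\ldots,F_n$. Put $\omega_i=\Pi\tilde s_i-U\tilde z_{i-1}$. Then

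$$\Big(\|\tilde z_n\|^2+\Lambda^{-2}\sum_{i=j+1}^n\big(\|\Delta\tilde z_i\|^2+\|\omega_i\|^2\big)\Big)^{1/2}\le2\|\tilde z_j\|+4\Lambda^2|F|_j^n. \tag{13}$$

*Proofs:* See Appendix B. ∎

### B. Following the Centralized Trajectory

Let $s^c$ denote the messages of the first centralized iteration from $z_0$. We measure the size of that iteration by

$$D=\|Tz_0-z_0\|+\|\Pi s^c\|/\Lambda.$$

When $T$ has fixed points, let $d(z)$ be the distance from $z$ to the set of fixed points, and put $d_j=d(z_j)$.

**Theorem 1 (Uniform Tracking):** Let $0<\varepsilon\le1$, and suppose that

$$\lambda\le\frac{\varepsilon}{200\Lambda^5}. \tag{14}$$

Then the iterates of RST satisfy

$$\boxed{\ \sup_{i\ge0}\|z_i-T^iz_0\|\le\varepsilon D.\ } \tag{15}$$

More precisely, there is a nonincreasing sequence $\sigma_j\to0$, with $\sigma_0\le\varepsilon D$, such that

$$\sup_{n\ge0}\|z_{j+n}-T^nz_j\|\le\sigma_j\qquad\text{for all }j\ge0. \tag{16}$$

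If $T$ has a fixed point, then $z_i$ converges to a fixed point $z_\infty$. In that case $\|z_j-z_\infty\|\le2d_j+\sigma_j$, and

$$\sigma_{j+N}\le\frac{\varepsilon}{\sqrt N}(d_j+\sigma_j)\qquad\text{for all }j\ge0,\ N\ge3. \tag{17}$$

*Proof:* See Appendix C. ∎

For ADMM started at zero, $\Pi s^c=0$, so $D$ is exactly the length of the first centralized step. This can be arbitrarily small compared with the distance to a solution. If there is no solution, both runs may diverge, and (15) still holds.

**Remark 2 (Communication Cost):** For ADMM, (14) reads $\lambda\le\varepsilon/6400$. This takes $O(\chi\log(2/\varepsilon))$ rounds per iteration, independently of $K$, the data, and the penalty. On large bounded-degree expanders, that is fewer rounds than the diameter, which exact averaging would require.

This budget is essentially the cost of following a single iteration. If every $R_k$ and $h$ are indicators of $\{0\}$, then ADMM gives $T=P$. The case $i=1$ of (15) then already computes an average to relative accuracy $3\varepsilon/2$.

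For the primal-dual methods, the cost is $O(\chi\log(2\beta/(\theta\varepsilon)))$ rounds per iteration. A logarithmic dependence on heterogeneity is known to be necessary in the related consensus problem [17].

### C. Convergence Rates

The hypotheses of the next two theorems concern only the centralized map $T$ on the given instance. For (4)–(6), it suffices to check them on states with equal $y_k$, since $T$ depends on $y$ only through $\bar y$.

**Theorem 2 (Linear Rates):** Let (14) hold, and let $T$ have a fixed point. Suppose that, for some $C\ge1$, $0<q<1$, and neighborhood $\mathcal U$ of $z_\infty$,

$$d(T^nz)\le Cq^nd(z)\qquad\text{for all }z\in\mathcal U,\ n\ge1. \tag{18}$$

Let $N\ge3$ and $Cq^N\le\varrho\le1$, and put $W_j=d_j+\sigma_j/\varrho$. Whenever $z_j\in\mathcal U$,

$$W_{j+N}\le\Big(\varrho+\frac{\varepsilon}{\varrho\sqrt N}\Big)W_j. \tag{19}$$

The decentralized rate $\hat q=\limsup_i\|z_i-z_\infty\|^{1/i}$ satisfies $\hat q<1$. Moreover,

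$$\hat q\le q+18\varepsilon(1-q)^{3/2}\qquad\text{if }C=1\text{ and }q\ge5/6, \tag{20a}$$

$$\hat q\le q^{\,1-5\ln(C+1)/\ln(1/\tau)}\qquad\text{if }\tau:=\ln(1/q)\le\exp(-8). \tag{20b}$$

*Proof:* See Appendix D. ∎

Thus, for fixed $C$ and a fixed gossip budget, the relative loss in the exponent tends to zero as $q\to1$.

**Theorem 3 (Sublinear Rates):** Let (14) hold, and let $T$ have a fixed point. Suppose that $d(T^nz)\le Cn^{-\alpha}$ for some $C,\alpha>0$, all $n\ge1$, and all $z$ in a neighborhood of $z_\infty$. Then

$$\limsup_{i\to\infty}\ i^\alpha d(z_i)\le C.$$

*Proof:* See Appendix D. ∎

**Remark 3 (Unknown Constants):** The agents can dispense with (14), and with knowledge of $\chi$ and $\Lambda$, by letting the number of rounds per iteration tend to infinity arbitrarily slowly. Convergence and Theorem 3 remain valid, and (18) then gives $\hat q\le q$. This is also proved in Appendix D.

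## V. Consequences for Sharing Problems

In this section, Assumption 1 holds and $\mathcal K$ has a zero. Recall that $\mathcal K$ is *metrically subregular* at a zero if, near that point and for some constant $c$,

$$\mathrm{dist}(\xi,\mathcal K^{-1}(0))\le c\,\mathrm{dist}(0,\mathcal K(\xi)).$$

**Corollary 1 (Linear Convergence):** Apply RST to the Condat–Vũ method, with $\theta>0$ and (14). If $\mathcal K$ is metrically subregular at its zeros, then (18) holds with $C=1$, and RST converges linearly. This includes the following cases.

- I: $\mathcal J$ is strongly convex and $h$ is smooth.
- II: $\mathcal J$ is strongly convex, $\mathcal R=0$, and $B$ has full row rank.
- III: $\mathcal J+\mathcal R$ and $h$ are piecewise linear-quadratic.

Cases I and II are those of [1], now with centralized step-sizes and time-varying networks. Case III needs neither strong convexity nor a rank condition. It covers linear and convex quadratic programs, the lasso, and support vector machines with distributed features.

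Gains from tuning the centralized step-sizes also carry over.

**Corollary 2 (Tuned Step-Sizes):** Suppose that each $J_k+R_k$ is $\nu$-strongly convex with an available proximal map, that $h$ is $(1/\nu_h)$-smooth, and that $B\ne0$. Put

$$\kappa=\frac{\|B\|^2}{\nu\nu_h},\qquad \rho=\frac{K\max_k\|B_k\|^2}{\|B\|^2}\in[1,K].$$

For $0<\eta<1$, RST applied to the Chambolle–Pock method reaches $\|z_i-z_\infty\|\le\eta(d_0+D)$ in

$$O\big(\chi\log(2\rho)\,(1+\sqrt\kappa)\log(2/\eta)\big)$$

rounds. On a static undirected network, $\chi$ can be replaced by $\sqrt\chi$.

*Proofs:* See Appendix E. ∎

For comparison, the static-network bound of [9], whose method uses local gradient steps, scales with $\sqrt{\rho\kappa}$ up to logarithms.

## VI. Conclusion

For three standard splitting methods, a fixed amount of gossip per iteration suffices to follow the centralized trajectory indefinitely. Centralized linear and polynomial rate bounds for the sharing problem therefore yield decentralized ones without a new analysis.

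The results require mean-preserving mixing and, in general, several rounds per iteration. They do not address momentum methods, and the numerical constants have not been optimized.

## Appendix A: Proof of Lemma 1

Define $\mathcal Bw=\mathrm{col}\{KB_kw_k\}$. The mean of $\mathcal Bw$ is $Bw$, the adjoint is $\mathcal B^*y=\mathrm{col}\{B_k^{\mathsf T}y_k\}$, and $\|\mathcal B\|=\sqrt K\max_k\|B_k\|$. In the inequalities below, all variables denote differences between two balanced executions.

### A. ADMM

Write $\hat y=\hat s^{(2)}=Py+e^{(2)}$. In each execution,

$$\mathcal B^*(t-\hat y-t^+)\in\partial(\mathcal J+\mathcal R)(w),\qquad \mu\mathcal Bw=t^+-\hat y.$$

Monotonicity gives $\langle t-\hat y-t^+,t^+-\hat y\rangle\ge0$. Expanding this inequality,

$$\langle t-t^+,t^+\rangle\ge\langle t-\hat y,\hat y\rangle=\langle\bar t-\bar y,\bar y\rangle+\langle t,e^{(2)}\rangle-\|e^{(2)}\|^2.$$

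Monotonicity of $\partial h^*$ gives $\langle Pt+e^{(1)}-y,y\rangle\ge0$. Since $Pe^{(1)}=0$,

$$2\langle\bar t-\bar y,\bar y\rangle\ge2\|\Pi y\|^2-2\langle e^{(1)},\Pi y\rangle\ge\|\Pi y\|^2-\|e^{(1)}\|^2.$$

Together these yield

$$\|t^+\|^2+\|t^+-t\|^2+\|\Pi y\|^2\le\|t\|^2-2\langle t,e^{(2)}\rangle+\|e^{(1)}\|^2+2\|e^{(2)}\|^2.$$

Finally,

$$-2\langle t,e^{(2)}\rangle\le-2\langle t^+,e^{(2)}\rangle+\tfrac12\|t^+-t\|^2+2\|e^{(2)}\|^2.$$

This proves (7) with $\Lambda=2$, $Ve=-e^{(2)}$, and $Ut=(\Pi t,0)$, because $\Pi s-Ut=(0,\Pi y)$.

### B. Condat–Vũ and PD3O

Multiply the primal variables by $\sqrt{\mu_y/\mu_w}$, the matrices $B_k$ by $\sqrt{\mu_w\mu_y}$, and the values of $\mathcal J,\mathcal R,h^*$ by $\mu_y$. This reduces the claim to $\mu_w=\mu_y=1$, with $\mu_w\delta$ renamed $\delta$. Then $\|B\|=b<1$, $\|\mathcal B\|\le\beta$, and $\delta<2$.

For $\xi=(p,\bar y)$, let $\|\xi\|_M^2=\|p\|^2-2\bar y^{\mathsf T}Bp+\|\bar y\|^2$. Thus $\|z\|^2=\|\xi\|_M^2+\|\Pi y\|^2$. Completing squares gives

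$$\|\xi\|_M^2\ge(1-b^2)\|p\|^2\ge\theta\|p\|^2,\qquad \|\xi\|_M\ge\|p-B^{\mathsf T}\bar y\|. \tag{21}$$

Let $g$ be the difference of the gradients evaluated in (4) or (5). For both methods, monotonicity of $\partial\mathcal R$ and $\partial h^*$ gives

$$\langle p-p^+-g-B^{\mathsf T}\bar y-\mathcal B^*e^{(1)},w\rangle\ge0, \tag{22a}$$

$$\langle\bar y-\bar y^++B(w+p^+-p),\bar y^+\rangle+\langle e^{(2)}-\Pi y^+,\Pi y^+\rangle\ge0. \tag{22b}$$

Put $\zeta=\|\xi^+-\xi\|_M$ and $c=p-p^+-B^{\mathsf T}(\bar y-\bar y^+)$. By (21), $\|c\|\le\zeta$. Note that

$$\langle c,p^+\rangle+\langle\bar y-\bar y^+-B(p-p^+),\bar y^+\rangle=\langle\xi-\xi^+,\xi^+\rangle_M.$$

Adding (22a) and (22b) and doubling therefore gives

$$\|\xi^+\|_M^2+H+2\|\Pi y^+\|^2\le\|\xi\|_M^2+2\langle\Pi y^+,e^{(2)}\rangle-2\langle\mathcal Bw,e^{(1)}\rangle, \tag{23}$$

where $H=\zeta^2+2\langle g,w\rangle-2\langle c,w-p^+\rangle$.

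We bound $H$ using cocoercivity of $\nabla\mathcal J$.

- For Condat–Vũ, $w=p^+$, $\langle g,p\rangle\ge\|g\|^2/\delta$, and $\|p^+-p\|\le\zeta/\sqrt{1-b^2}$. Also $\delta/(2(1-b^2))\le1-\theta$.
- For PD3O, $w-p^+=g$, $\langle g,w\rangle\ge\|g\|^2/\delta$, and $\delta/2\le1-\theta$.

With $\hat g=\sqrt{2/\delta}\,\|g\|\ge\|g\|$, both cases give

$$H\ge\zeta^2+\hat g^2-2\sqrt{1-\theta}\,\zeta\hat g\ge\tfrac\theta2(\zeta^2+\|g\|^2).$$

In both cases $\|w-p^+\|\le\|g\|$, so

$$-2\langle\mathcal B(w-p^+),e^{(1)}\rangle\le\tfrac\theta4\|g\|^2+\tfrac{4\beta^2}\theta\|e\|^2.$$

Define $V$ by $\langle z,Ve\rangle=\langle\Pi y,e^{(2)}\rangle-\langle\mathcal Bp,e^{(1)}\rangle$. Add $\|\Pi y\|^2$ to both sides of (23), and use $\|\Pi y^+\|^2+\|\Pi y\|^2\ge\frac12\|\Pi(y^+-y)\|^2$. We obtain

$$\|z^+\|^2+\tfrac\theta4\big(\|z^+-z\|^2+\|g\|^2\big)\le\|z\|^2+2\langle z^+,Ve\rangle+\tfrac{4\beta^2}\theta\|e\|^2. \tag{24}$$

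Let $Uz=(\Pi y,\Pi y+\Pi\mathcal Bp)$. By (21), $\|V\|^2\le\beta^2/\theta$ and $\|U\|^2\le3\beta^2/\theta$. Moreover,

$$\|\Pi s-Uz\|=\|\Pi\mathcal B(w+p^+-2p)\|\le\beta\big(\|g\|+2\zeta/\sqrt\theta\big).$$

Hence

$$\|z^+-z\|^2+\|\Pi s-Uz\|^2\le\tfrac{6\beta^2}\theta\big(\|z^+-z\|^2+\|g\|^2\big).$$

Since $6/25\le1/4$, inequality (24) implies (7) with $\Lambda=5\beta/\theta$. Finally, $\beta\le\sqrt K$ because $\|B_k\|\le\|B\|$ and $b<1$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2:* Since $P\mathcal A_i=P$, applying $P$ to (11a) gives $\Delta^2(P\Delta a_i-Ps_i)=0$ for $i\ge1$. The expression in parentheses vanishes for $i\le0$, so it vanishes for all $i$. Thus $P\hat s_i=Ps_i$ and $e_i=\Pi\hat s_i=\Delta f_i$. Applying $\Pi$ to (11a) and using $\Pi\mathcal A_i=(\mathcal A_i-P)\Pi$ gives (12). ∎

*Lemma 3:* Sum (7) over $i=j+1,\ldots,n$. Summation by parts gives

$$\sum_{i=j+1}^n\langle\tilde z_i,V\tilde e_i\rangle=\langle\tilde z_n,VF_n\rangle-\langle\tilde z_j,VF_j\rangle-\sum_{i=j+1}^n\langle\Delta\tilde z_i,VF_{i-1}\rangle.$$

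Young's inequality gives

$$\begin{aligned}
2|\langle\tilde z_n,VF_n\rangle|&\le\tfrac12\|\tilde z_n\|^2+2\Lambda^2\|F_n\|^2,\\
2|\langle\tilde z_j,VF_j\rangle|&\le\|\tilde z_j\|^2+\Lambda^2\|F_j\|^2,\\
2|\langle\Delta\tilde z_i,VF_{i-1}\rangle|&\le\tfrac1{2\Lambda^2}\|\Delta\tilde z_i\|^2+2\Lambda^4\|F_{i-1}\|^2.
\end{aligned}$$

Also $|\tilde e|_{j+1}^n\le2|F|_j^n$. Therefore the left side $S$ of (13) satisfies

$$\tfrac12S^2\le2\|\tilde z_j\|^2+7\Lambda^4\big(|F|_j^n\big)^2,$$

which implies (13). ∎

## Appendix C: Proof of Theorem 1

Set

$$\varphi_i=4\Lambda^2f_i,\qquad \sigma_j=|\varphi|_j^\infty,\qquad \gamma=\lambda\Lambda^4\le\frac{\varepsilon}{200\Lambda}.$$

*Step 1: Comparison with a centralized run.* Apply Lemma 3 to RST and the centralized run started at $z_j$, with $F=f$. This gives

$$\|z_n-T^{n-j}z_j\|\le|\varphi|_j^n,$$

and hence (16). We show next that $\sigma_j$ is finite and small.

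*Step 2: Comparison with the delayed run.* Fix $j\ge0$ and $n\ge j+3$. Compare iterations $j+2,\ldots,n$ of RST with its iterations $j+1,\ldots,n-1$. In Lemma 3 we then have

$$\tilde z_i=\Delta z_i,\qquad F_i=\Delta f_i,\qquad \omega_i=\Pi\Delta s_i-U\Delta z_{i-1}.$$

Since $4\Lambda^2|F|_{j+1}^n\le2|\varphi|_j^n$, the lemma gives

$$\Big(\big(|\Delta^2z|_{j+2}^n\big)^2+\big(|\omega|_{j+2}^n\big)^2\Big)^{1/2}\le2\Lambda\big(\|\Delta z_{j+1}\|+|\varphi|_j^n\big). \tag{25}$$

For $i\ge3$, we have $\Pi\Delta^2s_i=U\Delta^2z_{i-1}+\omega_i-\omega_{i-1}$. By (25) and the Cauchy–Schwarz inequality,

$$|\Pi\Delta^2s|_{j+3}^n\le\Lambda|\Delta^2z|_{j+2}^n+2|\omega|_{j+2}^n\le2\sqrt5\,\Lambda^2\big(\|\Delta z_{j+1}\|+|\varphi|_j^n\big).$$

Take the $\ell^2$ norm of (12) over $i=j+3,\ldots,n$ and multiply by $4\Lambda^2$. Since $7+8\sqrt5<25$,

$$|\varphi|_{j+3}^n\le25\gamma\big(\|\Delta z_{j+1}\|+|\varphi|_j^n\big). \tag{26}$$

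*Step 3: The first two iterations.* Fix $n\ge3$ and let $X=|\varphi|_0^n$, which is finite. Apply Lemma 3 to the first iteration of RST and the first centralized iteration. It gives $\|z_1-Tz_0\|\le X$ and $\|\Pi(s_1-s^c)\|\le\Lambda X$. Therefore

$$\|\Delta z_1\|\le D+X,\qquad \|\Pi s_1\|\le\Lambda(D+X).$$

By (25) with $j=0$,

$$\|\Pi\Delta s_2\|\le\|\omega_2\|+\Lambda\|\Delta z_1\|\le5\Lambda(D+X).$$

Now $\Delta^2s_1=s_1$ and $\Delta^2s_2=\Delta s_2-s_1$. Thus (12) yields

$$\|\varphi_1\|\le4\gamma(D+X),\qquad \|\varphi_2\|\le3\lambda X+24\gamma(D+X)\le27\gamma(D+X).$$

Inequality (26) with $j=0$ gives $|\varphi|_3^n\le50\gamma(D+X)$. Since $\varphi_0=0$, adding these bounds gives

$$X\le81\gamma(D+X)\le\tfrac\varepsilon2(D+X).$$

Hence $X\le\varepsilon D$ for every $n$. It follows that $\sigma_0\le\varepsilon D$ and that $\sigma_j$ decreases to zero. This proves (15).

*Step 4: Decay.* Suppose that $T$ has a fixed point. Apply Lemma 3 to RST and the constant centralized run at a fixed point nearest to $z_j$. This gives

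$$|\Delta z|_{j+1}^\infty\le\Lambda(2d_j+\sigma_j).$$

By (26), $\sigma_{i+3}\le25\gamma(\|\Delta z_{i+1}\|+\sigma_i)$. Take the $\ell^2$ norm over $i=j,\ldots,j+N-3$, and put $Y=|\sigma|_{j+3}^{j+N}$. Since $\sigma$ is nonincreasing,

$$Y\le25\gamma\big(\Lambda(2d_j+\sigma_j)+\sqrt3\,\sigma_j+Y\big).$$

As $25\gamma\Lambda\le\varepsilon/8$, we obtain $Y\le\frac{3\varepsilon}7(d_j+\sigma_j)$. On the other hand,

$$Y\ge\sqrt{N-2}\,\sigma_{j+N}\ge\sqrt{N/3}\,\sigma_{j+N}.$$

This proves (17), since $3\sqrt3<7$.

*Step 5: Convergence.* In finite dimension, the iterates of an averaged operator that has a fixed point converge to a fixed point [25, Ch. 5]. Let $z^{(j)}=\lim_nT^nz_j$. Nonexpansiveness gives $\|z_j-z^{(j)}\|\le2d_j$, and (16) gives $\limsup_n\|z_n-z^{(j)}\|\le\sigma_j$.

Since $\sigma_j\to0$, the sequence $z_n$ is Cauchy. Its limit lies within $\sigma_j$ of $z^{(j)}$ for every $j$. It is therefore a fixed point, and $\|z_j-z_\infty\|\le2d_j+\sigma_j$. ∎

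## Appendix D: Proofs of Theorems 2 and 3

### A. Proof of Theorem 2

If $z_j\in\mathcal U$, then (16) and (18) give $d_{j+N}\le\varrho d_j+\sigma_j=\varrho W_j$. By (17), $\sigma_{j+N}\le\varepsilon W_j/\sqrt N$. These two bounds prove (19).

For all large $j$ we have $z_j\in\mathcal U$, and $\|z_j-z_\infty\|\le2W_j$. Hence

$$\hat q^{\,N}\le\varrho+\frac{\varepsilon}{\varrho\sqrt N}. \tag{27}$$

Taking $\varrho=1/2$ and $N$ large shows that $\hat q<1$.

For (20a), take $N=\lfloor1/(2(1-q))\rfloor$ and $\varrho=q^N$. Then $N\ge3$ and $N\ge3/(8(1-q))$. Bernoulli's inequality gives $\varrho\ge1/2$. By (27),

$$\hat q\le q\big(1+4\varepsilon/\sqrt N\big)^{1/N}\le q+4\varepsilon N^{-3/2}\le q+18\varepsilon(1-q)^{3/2}.$$

For (20b), take $N=\lfloor\ln(1/\tau)/(4\tau)\rfloor$. Then

$$N\ge\frac{\ln(1/\tau)}{5\tau}\ge\frac1\tau,\qquad q^{2N}\ge\sqrt\tau\ge N^{-1/2}.$$

If $Cq^N\le1$, then (27) with $\varrho=Cq^N$ gives $\hat q^{\,N}\le(C+1)q^N$. Otherwise the same bound follows from $\hat q<1$. Taking $N$-th roots and using the lower bound on $N$ gives (20b). ∎

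### B. Proof of Theorem 3

Let $G_j=d_j+\sigma_j$. For large $n$, put $m=\lfloor n/3\rfloor$. Apply (16) at time $2m$ and (17) with $j=N=m$ to get

$$G_n\le Cm^{-\alpha}+2\sigma_{2m}\le Cm^{-\alpha}+2G_m/\sqrt m.$$

Since $n\le4m$,

$$n^\alpha G_n\le4^\alpha C+\frac{2\cdot4^\alpha}{\sqrt m}\,m^\alpha G_m.$$

The last coefficient is at most $1/2$ for large $n$, so $n^\alpha G_n$ is bounded by induction. Then (17) and the monotonicity of $\sigma$ give $\sigma_j=O(j^{-\alpha-1/2})$.

Fix $0<u<1$ and apply (16) at time $\lfloor un\rfloor$:

$$d_n\le C\big((1-u)n\big)^{-\alpha}+O(n^{-\alpha-1/2}).$$

Multiply by $n^\alpha$, let $n\to\infty$, and then let $u\to0$. ∎

### C. Proof of Remark 3

Step 1 of Appendix C does not use (14). Inequality (26) uses the mixing bound only in iterations $i\ge j+3$. Thus, for every $\varepsilon\in(0,1]$, it holds with $\gamma=\varepsilon/(200\Lambda)$ for all large $j$.

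Together with $|\varphi|_j^n\le|\varphi|_j^{j+2}+|\varphi|_{j+3}^n$, this shows that $\sigma_j$ is finite. Steps 4 and 5, and the two proofs above, then apply for large $j$.

In particular, (27) holds for every $\varepsilon\in(0,1]$. Letting $\varepsilon\to0$ gives $\hat q^{\,N}\le Cq^N$ for all large $N$. Hence $\hat q\le q$. ∎

## Appendix E: Proofs of the Corollaries

*Corollary 1:* After an exact Condat–Vũ iteration, $\mathcal K(p^+,\bar y^+)$ contains

$$\Big(\tfrac{p-p^+}{\mu_w}+\nabla\mathcal J(p^+)-\nabla\mathcal J(p)-B^{\mathsf T}(\bar y-\bar y^+),\ \ \tfrac{\bar y-\bar y^+}{\mu_y}-B(p-p^+)\Big).$$

The norm of this vector is at most a constant times $\|Tz-z\|$. The map $T$ sends each ball centered at $z_\infty$ into itself. On a small such ball, subregularity therefore gives $d(Tz)\le c'\|Tz-z\|$ for some $c'>0$. By (7),

$$d(Tz)^2+\Lambda^{-2}\|Tz-z\|^2\le d(z)^2.$$

Thus (18) holds with $C=1$ and $q=(1+(c'\Lambda)^{-2})^{-1/2}$.

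It remains to check subregularity. In Case I, $\mathcal K$ is strongly monotone.

In Case II, let $(u,v)\in\mathcal K(w,y)$, and let $\tilde w,\tilde y$ be the differences from a zero. If $\nu$ is the strong convexity constant, then

$$\nu\|\tilde w\|^2\le\|u\|\|\tilde w\|+\|v\|\|\tilde y\|,\qquad \|B^{\mathsf T}\tilde y\|\le\|u\|+\delta\|\tilde w\|.$$

Since $B^{\mathsf T}$ is injective, these imply $\|\tilde w\|+\|\tilde y\|=O(\|u\|+\|v\|)$.

In Case III, the graphs of $\partial(\mathcal J+\mathcal R)$ and $\partial h$ are finite unions of polyhedra [26, Prop. 12.30]. So is the graph of $\mathcal K^{-1}$. Robinson's theorem [27] states that such a map is locally upper Lipschitz at every point. At the origin, this gives subregularity of $\mathcal K$. ∎

*Corollary 2:* Move $J_k$ into $R_k$, and choose the step-sizes so that

$$\mu_w\nu=\mu_y\nu_h=m:=\frac1{2\sqrt\kappa}.$$

Then $b=1/2$. The smooth part is now zero, so $\delta$ can be chosen to give $\theta=1/2$. Hence $\Lambda\le10\sqrt\rho$.

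Compare an exact execution with one at a fixed point, in the rescaled variables of Appendix A. Strong convexity improves the right sides of (22a) and (22b) to $m\|p^+\|^2$ and $m\|\bar y^+\|^2$. Since $\|\xi\|_M^2\le\frac32(\|p\|^2+\|\bar y\|^2)$, the derivation of (23) gives

$$(1+4m/3)\|\xi^+\|_M^2\le\|\xi\|_M^2.$$

Thus (18) holds globally with $C=1$ and $q=(1+4m/3)^{-1/2}$.

Take $\varepsilon=1$, $\varrho=1/2$, and the least $N\ge64$ with $q^N\le1/2$. Then $N=O(1+\sqrt\kappa)$, and (19) gives $W_{j+N}\le\frac34W_j$. By (16), $W_j\le d_0+3D$ for every $j$. Therefore

$$\|z_i-z_\infty\|\le6(d_0+D)(3/4)^{\lfloor i/N\rfloor}.$$

Each iteration takes $O(\chi\log(2\rho))$ rounds, or $O(\sqrt\chi\log(2\rho))$ rounds with Chebyshev acceleration. ∎

## References

[1] S. A. Alghunaim, Q. Lyu, M. Yan, and A. H. Sayed, "Dual consensus proximal algorithm for multi-agent sharing problems," *IEEE Trans. Signal Process.*, vol. 69, 2021.

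[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[3] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imag. Vis.*, vol. 40, 2011.

[4] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, 2013.

[5] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, 2013.

[6] M. Yan, "A new primal-dual algorithm for minimizing the sum of three functions with a linear operator," *J. Sci. Comput.*, vol. 76, 2018.

[7] P. Chen, J. Huang, and X. Zhang, "A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration," *Inverse Problems*, vol. 29, 2013.

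[8] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020.

[9] J. Li and V. Lau, "Accelerated decentralized constraint-coupled optimization: A dual² approach," arXiv:2505.03719.

[10] A. Falsone, I. Notarnicola, G. Notarstefano, and M. Prandini, "Tracking-ADMM for distributed constraint-coupled optimization," *Automatica*, vol. 117, 2020.

[11] T. Yuan and X. Xiao, "Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization," arXiv:2609.27400.

[12] N. S. Aybat and E. Y. Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," *SIAM J. Optim.*, vol. 29, 2019.

[13] S. Han, "Systematic design of decentralized algorithms for consensus optimization," arXiv:1903.01023.

[14] G. Carnevale, N. Mimmo, and G. Notarstefano, "A unifying system theory framework for distributed optimization and games," arXiv:2401.12623.

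[15] B. Van Scoy and L. Lessard, "A distributed optimization algorithm over time-varying graphs with efficient gradient evaluations," arXiv:1905.11982.

[16] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," *J. Mach. Learn. Res.*, vol. 24, 2023.

[17] D. Yarmoshik and M. Klimenko, "A communication complexity lower bound for nonuniformly convex consensus optimization," arXiv:2606.12675.

[18] J. Liang, J. Fadili, and G. Peyré, "Convergence rates with inexact non-expansive operators," *Math. Program.*, vol. 159, 2016.

[19] M. Zhu and S. Martínez, "Discrete-time dynamic average consensus," *Automatica*, vol. 46, 2010.

[20] I. Daubechies and R. DeVore, "Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order," *Ann. Math.*, vol. 158, 2003.

[21] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

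[22] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[23] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, 2015.

[24] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[25] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[26] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[27] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, 1981.
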